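# Empirical Optimization over the Closed Convex Subsets of $I^3$: The Exact Rate at a Smooth, Positively Curved Target

Claude

*Autonomous unpublished manuscript*

**Summary.** Let a bounded density on the cube $I^3$ cross a given level linearly along the boundary of a convex body whose curvature is positive and Hölder continuous. We prove that Hartigan's excess mass estimator of this body has a volume error of exact order $n^{-1/4}(\log n)^{-1/8}$. Under corresponding assumptions, the same holds for the convex classification rule with the fewest training errors. The error is thus of smaller order than the minimax rate $n^{-1/4}$ for convex targets. The gain is caused by the failure of the central limit theorem for convex sets in dimension three.

## §0. Introduction

Bolthausen [4] proved that the empirical process indexed by the closed convex subsets of $I^2$ converges weakly. Dudley [8] showed that in $I^3$ it is not even bounded in probability. We study the effect of this failure on the estimators obtained by maximizing the process.

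Let $\mathcal S$ be the class of closed convex subsets of $I^3=[0,1]^3$. Write $\lambda$ for Lebesgue measure, $\delta$ for the Hausdorff metric and $\rho(A,B)=\lambda(A\triangle B)$. Let $(X_i,Y_i)$ be i.i.d., where $X_i$ has a bounded density $f$ on $I^3$. Let $\hat\Gamma_n$ be any measurable maximizer over $\mathcal S$ of
$$T_n(A)=\sum_{i=1}^nY_i1_A(X_i)-n\tau\lambda(A).$$
We consider two cases.

* **Density contours** [11]: $Y_i=1$ and $\tau>0$.
* **Classification** [13]: $Y_i=\pm1$ and $\tau=0$.

Put $h(z)=f(z)E(Y_1\mid X_1=z)-\tau$. We assume:

**(A)** $\Gamma$ is a convex body in the interior of $I^3$. Its boundary is of class $C^{2,\alpha}$ for some $\alpha\in(0,1]$ and has positive Gauss curvature. Near $\partial\Gamma$ the density $f$ is positive and $\alpha$-Hölder.

**(B)** $h\ge0$ on $\Gamma$ and $h\le0$ on $I^3\setminus\Gamma$, and $|h(z)|$ lies between two positive multiples of $\operatorname{dist}(z,\partial\Gamma)$.

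The excess risk of $A$ is $R(A)=\int_{A\triangle\Gamma}|h|$. We prove in Theorem 1 that under (A) and (B)
$$E\rho(\hat\Gamma_n,\Gamma)\asymp n^{-1/4}(\log n)^{-1/8},\qquad ER(\hat\Gamma_n)\asymp n^{-1/2}(\log n)^{-1/4}.\tag{0.1}$$

The negative powers have the following heuristic explanation. By fitting the noise on all small scales, a convex surface gains in $T_n/n$ about $n^{-1/2}(\log n)^{3/4}$ times its affine surface area. This gain is strictly concave in the curvature, so it acts as a roughness penalty on larger scales. Per unit area, a bump of height $t$ and width $s$ gains $(t/n)^{1/2}/s$ and costs $t^2+n^{-1/2}(\log n)^{3/4}t^2s^{-4}$. Balancing these terms gives (0.1).

The excess risk is only a fraction $1/\log n$ of the gain from overfitting. We must therefore compare maxima to that relative accuracy. In §1 we introduce two model problems on a square, one with free and one with fixed boundary values. We bound the first from above in §2 and the second from below in §3. In §4 we show that they agree to the required accuracy. The theorem follows in §5.

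For convex targets satisfying (B), the minimax rate is $n^{-1/4}$ (cf. [16], [13]). For $\hat\Gamma_n$, the entropy method gives $n^{-1/4}$ times a *positive* power of $\log n$ (Polonik [14]; see [6], §2.5). Beyond the Donsker range, empirical optimization can lose against the minimax rate [3], though Han [10] found set models in which it does not. Limit laws for smaller local classes are given in [2]. There is no conflict between (0.1) and the minimax bound, since our constants depend on the continuity of the curvature. The estimator profits from this continuity although it has no tuning parameter.

The closest result known to us is [18]. There, convex least squares regression is shown to beat the minimax rate at a quadratic function in dimensions 5 and 6. That estimator is a projection onto a convex set, whereas our optimization problem has no such structure.

Several ideas are borrowed. Bounding the gap between a subadditive and a superadditive quantity by their increments is the method of Armstrong and Smart [1] in homogenization. Their uniform convexity is absent here, and Lemmas 5 and 6 replace it. The exponent $3/4$ goes back to Leighton and Shor [12], and a related planar problem is analysed in [7]. The choice between two surfaces in Proposition 2 is the usual growth argument of [15]. We do not obtain limiting constants in (0.1), and we make no claim for dimensions above three.

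## §1. Notations and the Two Model Problems

The letters $c,C$ denote positive constants. Bronshtein's entropy bound [5] and the maximal inequality with bracketing give the following standard estimate (cf. [8], [3]). For a sample from a law $P$ with bounded density on $I^3$,
$$E\sup_{A\in\mathcal S}\Big|\sum_{i\le n}1_A(X_i)-nP(A)\Big|\le C\sqrt n\log(2+n).\tag{1.1}$$
Let $\bar N$ be a compensated Poisson process whose intensity is at most 1 and vanishes outside a parallelepiped of volume $v$. Then (1.1) and Jensen's inequality give
$$E\sup_{A\ \mathrm{convex}}|\bar N(A)|\le C\sqrt v\log(2+v).\tag{1.2}$$
The bound extends to symmetric differences of two convex sets.

We need Talagrand's concentration inequality in a form that allows additive constants.

**Lemma 1.** *Let $N$ be a Poisson process with finite intensity measure $m$. Let $Z=\max_g(\int g\,dN+c_g)$ over finitely many functions with $|g|\le1$, and let $g^*$ be a maximizer. Put $V(g)=\int|g|\,d(N+m)$ and $V=\max_gV(g)$. Then*
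$$\operatorname{Var}Z\le EV(g^*),\qquad\log Ee^{t(Z-EZ)}\le2t^2EV\quad(0\le t\le1).$$

*Proof.* Let $D_x$ be the change caused by adding a point at $x$. Wu's inequality [17] states that $\operatorname{Ent}e^F\le E\int e^F\phi(D_xF)\,m(dx)$, where $\phi(u)=ue^u-e^u+1\le\frac12u^2e^{u_+}$. Adding or removing $x$ lowers $Z$ by at most $|g^*(x)|$. Applying Mecke's formula to the part where $D_xZ>0$, we obtain
$$\operatorname{Ent}e^{tZ}\le\tfrac12t^2E[V(g^*)e^{tZ}].$$
Letting $t\to0$ gives the variance bound.

Since $E[Ve^{tZ}]\le\operatorname{Ent}e^{tZ}+Ee^{tZ}\log Ee^V$, we have $\operatorname{Ent}e^{tZ}\le t^2Ee^{tZ}\log Ee^V$ for $t\le1$. Herbst's argument gives $\log Ee^{t(Z-EZ)}\le t^2\log Ee^V$. The displayed inequality also applies to $Z=V$. For $L(t)=\log Ee^{tV}$ it reads $(L/t)'\le L'/2$, so $L(1)\le2EV$. ∎

In §§1–4, $k$ is a large integer and
$$\eta^2=c_1/k,\qquad\sigma=\eta^{3/2},\qquad k_0=\lfloor k^{1/4}\rfloor.$$
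The constant $c_1\le1$ is chosen at the end of §2. Until then, no constant except the lower bound for $k$ depends on it. We also use an absolute constant $\gamma\in(0,1/200]$, chosen in the proof of Lemma 5.

Let $\xi$ be either the compensated Poisson process of intensity 1 on $\mathbb R^2\times\mathbb R$, or the Poisson process of intensity 1 with independent fair signs. Its law is invariant under volume-preserving maps. For functions $e,e'$ on a set $U\subset\mathbb R^2$ of area $|U|$, put
$$\xi_U(e,e')=\int1_U(x)\big(1\{y\ge e(x)\}-1\{y\ge e'(x)\}\big)\,\xi(dx\,dy).$$
A $C^3$ function $e$ is *admissible* if $D^2e\ge-I$, that is, if $e+|x|^2/2$ is convex. For such a function,
$$L_U(e):=\int_U(1+\tfrac14\Delta e)\ge|U|/2.$$
We write $\pi_U$ for the $L^2(U)$-projection onto affine functions and $\|\cdot\|_U$ for the supremum norm on $U$. Expectations involving suprema are defined through finite subfamilies.

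Let $Q_j$ be the square of side $2^j$ centred at 0.

*Fixed boundary values.* Put
$$B_\mu(e,U)=E\sup_u\Big\{\sigma\xi_U(e+u,e)-\mu\int u^2\Big\},\qquad b_j=4^{-j}B_{16^{-j}}(0,Q_j),$$
where $u$ has compact support in the interior of $U$ and $e+u$ is admissible. The quantity $B_\mu$ is nonnegative and superadditive in $U$. Hence $b_j$, $j\in\mathbb Z$, is nondecreasing.

*Free boundary values.* For a positive definite matrix $S$, an *$S$-cell of level $j$* is a translate $U$ of $S^{1/2}Q_j$. Let $G(a,S)=\frac18a^2(\det S)^{-1/2}+\operatorname{tr}S$. We define $a_j\ge0$ by
$$E\sup_e\Big\{\sigma\xi_U(e,0)-\int_U\operatorname{tr}(SD^2e)\Big\}=|U|\,G(a_j,S).\tag{1.3}$$
Here $e$ ranges over admissible functions with $\|\pi_Ue-\ell\|_U\le\eta4^j(\det S)^{-1/2}$, for a fixed affine function $\ell$.

The number $a_j$ does not depend on $\ell$ or $S$. Indeed, write (1.3) in terms of the convex function $\psi=e+|x|^2/2$ and substitute $\psi(x)=(\det S)^{-1/2}\psi'(S^{-1/2}x)$. This preserves volume and turns $\int\operatorname{tr}(SD^2\psi)$ into $\int\Delta\psi'$. Note that $G(a,\cdot)$ has a critical point at $\frac a4I$, with value $a$.

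Finally, we need a measure of the size of $D^2e$ on all scales. Let $Q$ be a square of side $r$ and let $e$ be admissible on $Q$. The dyadic subsquares of side $s=2^{-l}r$ are said to have *order* $l$. Let $M_l(x)$ be the average of $D^2e$ over the subsquare of order $l$ containing $x$. With $H(t)=\sqrt{1+t^2}-1\asymp\min(t,t^2)$, define
$$D_l=r^{-2}\int_QH(|M_l|),\qquad W=\sum_{l\ge0}2^{-\gamma l}D_l,\qquad z_l(x)=\sum_{i\ge0}2^{-i/2}s^{-2}\int_{Q\cap B(x,100s)}|M_{l+i}|.$$
By Jensen's inequality and Cauchy–Schwarz, for $E\subset Q$ with $|E|\le\varepsilon r^2$,
$$r^{-2}\int_QH(z_l)\le C2^{\gamma l}W,\qquad r^{-2}\int_Ez_l\le C\big(\sqrt{\varepsilon2^{\gamma l}W}+2^{\gamma l}W\big).\tag{1.4}$$

**Lemma 2.** *Let the square $V\subset Q\cap B(x,100s)$ be a union of squares of order $l$. Then*
$$\Big(s^{-2}\int_V|e-\pi_Ve|^2\Big)^{1/2}\le Cs^2z_l(x),\qquad\|e-\pi_Ve\|_V\le C\int_V|D^2e|\le Cs^2(1+z_l(x)).$$

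*Proof.* Scale so that $s=1$. Let $g$ be a unit vector of $L^2(V)$ orthogonal to the affine functions. Bogovskii's theorem ([9], §III.3) solves $\operatorname{div}v=g$ boundedly in $W_0^{m+1,2}(V)$ for data in $W_0^{m,2}(V)$ of mean zero. We can apply it twice, since $\int v=-\int xg=0$. This gives $g=\operatorname{div}\operatorname{div}P$, with $P$ bounded in $W_0^{2,2}\subset C^{1/2}$.

Now $\int eg=\int\operatorname{tr}(PD^2e)$. The dyadic averages of $P$ of orders $l+i-1$ and $l+i$ differ by $O(2^{-i/2})$. Telescoping gives the first bound. The second follows from the planar embedding $W^{2,1}\subset L^\infty$ and from $|D^2e|\le\Delta e+4$. ∎

## §2. Bounding the Free Problem from Above

Fix $a_*\in(0,1]$; constants in this section may depend on it. Let $Q$ have side $r\le2^k$. All scales $s=2^{-l}r$ used in this section satisfy $s\ge c2^{k_0}$, and so exceed every power of $k$.

A *box of order $l$* is a square $V\subset Q$ of side $\min(r,2s)$ made up of squares of order $l$. Every subset of $V$ of diameter at most $s/2$ lies in a box of order $l+1$ contained in $V$. Put
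$$\Theta_V(e)=\int_V(\eta^2+\eta z_l).$$
Let $K$ be a sufficiently large constant. We say that a deterministic functional $F$ *dominates* $U\subset V$ if, for every affine $\ell$,
$$E\exp\Big(\eta^{-2}s^{-2}\sup_e\big\{\sigma\xi_U(e,\ell)-F(e)-K\eta\|\pi_Ve-\ell\|_V\big\}\Big)\le1.\tag{2.1}$$
The supremum is over functions admissible on $Q$. Its positive part then has expectation at most $\eta^2s^2$.

A convex combination of dominating functionals dominates, by Hölder's inequality. If functionals $F_\nu$ indexed by a subset of $\mathbb Z^3$ dominate, then so does
$$\inf_\nu\{F_\nu+C\eta^2s^2(1+|\nu|)\}.\tag{2.2}$$

**Lemma 3.** *Let $V$ be a box of order $l$.*

(a) *Every Borel set $U\subset V$ is dominated by $C(\eta^2s^2\log^2s+\eta s^2+\eta\int_V|D^2e|)$, and hence by $C(ks^2+\Theta_V)$.*

(b) *Let $U\subset V$ be an $S$-cell of level $m$, where $2^m\asymp s$ and $S$ has its eigenvalues in $[a_*/8,1]$. Then $U$ is dominated by $\int_U\operatorname{tr}(SD^2e)+|U|G(a_m,S)+C\Theta_V$.*

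*Proof.* We use Lemma 1 with $t=\eta^{-1/2}s^{-2}$.

(a) Divide the functions into classes according to the integer part $\nu$ of $1+s^{-2}\int_V|D^2e|+s^{-2}\|\pi_Ve-\ell\|_V$. In one class, $\|e-\ell\|_V\le C\nu s^2$. By (1.2), the supremum of $\sigma\xi_U(e,\ell)$ over the class has mean at most
$$C\sigma\sqrt\nu\,s^2\log(\nu s)\le Cs^2(\eta^2\log^2s+\eta\nu).$$
By Lemma 1, its deviation from the mean contributes a factor of at most $e^{C\nu/\eta}$ to (2.1). After subtraction of a large multiple of $\eta\nu s^2$, the sum over $\nu$ is at most 1.

(b) Now let $\nu$ be the integer part of $1+\eta^{-1}(\inf_Vz_l+s^{-2}\|\pi_Ve-\ell\|_V)$. By Lemma 2,
$$\int_V|e-\ell|\le C\nu\eta s^4,\qquad\|e-\ell\|_V\le C\nu s^2.$$
Split each class into $C\nu^3$ parts, in each of which $\pi_Ue$ is confined as in (1.3). Then (1.3) bounds the mean of the supremum over a part. By (1.2), the quantity $EV$ of Lemma 1 is at most $C\nu\eta s^4$, so the deviation contributes a factor of at most $e^{C\nu}$. Subtract a large multiple of $\eta^2s^2\nu$ and sum. ∎

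**Lemma 4.** *Let $U\subset V$ be the disjoint union of a bounded number of sets $U_i\subset V_i$, where the $V_i\subset V$ are boxes of order $l+1$. If $F_i$ dominates $U_i$ for each $i$, then $\sum F_i+C\Theta_V$ dominates $U$.*

*Proof.* For $\nu\in\mathbb Z^3$, let $\ell_\nu$ be the affine function with coefficients $\nu$, in coordinates centred in $V$ with unit $s$. Given $e$, choose $\ell^i=\ell+\eta s^2\ell_{\nu_i}$ within $C\eta s^2$ of $\pi_{V_i}e$ on $V_i$. By Lemma 2,
$$\eta^2s^2(1+|\nu_i|)\le C\Theta_V+C\eta\|\pi_Ve-\ell\|_V,\tag{2.3}$$
with $C$ independent of $K$. Write
$$\sigma\xi_U(e,\ell)=\sum_i\sigma\xi_{U_i}(e,\ell^i)+\sum_i\sigma\xi_{U_i}(\ell^i,\ell).$$

Fix the $\nu_i$. The first sum is at most $\sum(F_i+CK\eta^2s^2+Z_i)$, where $Z_i$ is the supremum in (2.1) for $U_i$ and $\ell^i$. The $Z_i$ are independent, so $E\exp(2\eta^{-2}s^{-2}\sum Z_i)\le1$. The corresponding exponential moment of the second sum is at most $\exp(C\sum|\nu_i|)$.

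Apply Cauchy–Schwarz, subtract $C\eta^2s^2\sum(1+|\nu_i|)$, and sum over the $\nu_i$. By (2.3), this proves the lemma when $K$ is large. ∎

Put
$$\omega_j(a)=\eta^2+\sum_{i=1}^{k_0}2^{-\gamma i}(a_{j-i}-a)_+.$$

**Proposition 1.** Let $a_*\le a\le2$ and $2k_0\le j\le k$, and suppose that $a_{j-i}\le2$ for $1\le i\le k_0$. Let $Q$ have side $r\in[\sqrt{a_*}\,2^{j-1},2^j]$.

(a) $Q$ is dominated by $aL_Q+r^2(C\omega_j(a)-cW)$.

(b) If $U$ is a disc in $Q$, or the complement of such a disc in $Q$, then $U$ is dominated by $aL_U+Cr^2(\omega_j(a)+W)$.

(c) $\max(a_j,b_j)\le a+C\omega_j(a)$.

In (a) and (b) the box is $Q$, of order 0.

*Proof.* (a) Choose integers $J,J'$ with $2^J\asymp k^3$ and $2^{\gamma J'}\asymp k^2$. Fix $i\le J'$, a square $P$ of order $i$, and a symmetric matrix $S=\frac a4I+T$ with $|T|\le a/8$.

Consider the nested dyadic tilings of the plane by $S$-cells. At order $i+l$ use cells of level $j-i-l-N$, where the constant $N\ge1$ is chosen so that their diameter is at most $2^{-i-l}r$. Subdivide $P$ with these tilings for $l=1,\dots,J$, stopping whenever a cell lies inside $P$. The boxes that occur at order $i+l$ have bounded overlap and lie within $C2^{-i-l}r$ of $\partial P$.

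Apply Lemma 3(b) to the complete cells and Lemma 3(a) to the pieces that remain at $l=J$. Then apply Lemma 4 repeatedly. We find that $P$ is dominated by
$$|P|\Big\{\operatorname{tr}(SM_i)+G(a,S)+C\sum_{l\le J}2^{-l}(a_{j-i-l-N}-a)_++Ck2^{-J}\Big\}+C\sum\Theta_V.$$
The last sum may be taken over all boxes of order $i+l$, $0\le l\le J$, within the stated distance of $\partial P$. It is then independent of $S$.

Use (2.2) with the entries of $T$ in $\eta\mathbb Z$. We have $G(a,S)\le a+C|T|^2$. Take for $T$ a lattice point nearest to $-\varepsilon M_i/\sqrt{1+|M_i|^2}$, where $\varepsilon$ is a small constant. This shows that the first two terms in the braces may be replaced by
$$a+\tfrac a4\operatorname{tr}M_i-cH(|M_i|)+C\eta^2.$$

Next merge the squares $P$ along the dyadic tree by Lemma 4, and sum the terms $\Theta_V$ by (1.4). Thus $Q$ is dominated by $aL_Q+r^2E_i$, where
$$E_i=-cD_i+C\sum_{l\le J}2^{-l}(a_{j-i-l-N}-a)_++C(i+1)\eta^2+C\eta2^{\gamma i/2}\sqrt W+C\eta2^{\gamma(i+J)}W.$$

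Average over $0\le i\le J'$ with weights proportional to $2^{-\gamma i}$. Since $D_i\le C(1+D_0)$, the omitted part of $W$ is at most $Ck^{-2}(1+W)$. The average is therefore at most
$$-cW+C\omega_j(a)+C\eta\sqrt W+C\eta J'2^{\gamma J}W.$$
As $\eta J'2^{\gamma J}\to0$, the last two terms are absorbed by the first two.

(b) Make the same subdivision of $U$, with $i=0$ and $T=0$. It uses only that $\partial U$ consists of boundedly many curves of length $O(r)$.

(c) For $a_j$, take for $Q$ an $\frac a4I$-cell of level $j$. Then (a) and (1.3) give $a_j\le G(a_j,\frac a4I)\le a+C\omega_j(a)$. For $b_j$, take $Q=Q_j$. A function $u$ of compact support satisfies $L_Q(u)=r^2$ and $K\eta\|\pi_Qu\|_Q\le r^{-4}\int u^2+C\eta^2r^2$, so (a) applies again. ∎

For $k_0\le j<2k_0$, Lemma 3(a) gives $a_j^2\le C(\eta^2j^2+\eta)\le1$. Here the term $C\eta\int|D^2e|$ is absorbed, up to $C\eta4^j$, by $\int(\Delta e+2)$.

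Now apply part (c) inductively with $a_*=1$ and $a=\max(1,a_{k_0},\dots,a_{j-1})$. Each step raises this maximum by at most $C_1\eta^2$, where $C_1\ge1$ is absolute. We fix $c_1=1/C_1$ and obtain
$$a_j\le2,\qquad b_j\le2\qquad(k_0\le j\le k).\tag{2.4}$$

## §3. Bounding the Fixed Problem from Below

Put $\omega'_j=\sum_{i\ge0}2^{-\gamma i}(b_j-b_{j-i})$. The point of the next lemma is that the loss is quadratic in $D^2e$.

**Lemma 5.** *Let $j\le k$ and $l\ge0$. Let $P$ be a square of side $s=2^{j-l}$, let $e$ be admissible on $P$, and put $\zeta=\|D^2e\|_P+s\|D^3e\|_P$. Then*
$$B_{2s^{-4}}(e,P)\ge b_jL_P(e)-C|P|\big(H(\zeta)+2^{\gamma l}\omega'_j\big).$$

*Proof.* Since $B\ge0$ and $b_j\le2$, we may assume that $\zeta$ is smaller than a given absolute constant.

By means of a cutoff function supported inside $P$, replace $e$ on the central square of side $s/2$ by its quadratic Taylor polynomial. This changes $D^2e$ by at most $C_0s\|D^3e\|_P$ and multiplies $\|D^3e\|_P$ by at most $C_0$, where $C_0\ge2$ is absolute. Divide the rest of $P$ into squares of side $2^{-N}s$, with $2^N\ge2C_0$, and repeat the construction in each of them.

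The product of side length and third derivative is halved at every generation. After any number of generations we therefore have an admissible function $e'$, equal to $e$ near $\partial P$, with
$$|D^2e'|\le C\zeta,\qquad|e'-e|\le C\zeta s^2.$$
The central squares of generation $\nu\ge0$ cover a fraction $\frac14(\frac34)^\nu$ of $P$.

On a central square, $M=I+D^2e'$ is constant. Put $T=M^{1/2}(\det M)^{-1/8}$. The substitution $u(x)=\det T\cdot u'(Tx)$ preserves volume and turns $D^2u\ge-M$ into $D^2u'\ge-I$. So a translate $U$ of $T^{-1}Q_m$ inside the central square, with $2^m\le s/4$, satisfies
$$B_{4s^{-4}}(e',U)\ge b_m(\det M)^{1/4}|U|.$$

Exhaust each central square of generation $\nu$ by maximal dyadic parallelograms of this form with $m\le j-l-2-N\nu$. We choose $\gamma$ so that $2^{\gamma N}\le4/3$. Then the parallelograms with $m=j-l-i$ cover a fraction at most $C2^{-\gamma i}$ of $P$. Replacing every $b_m$ by $b_j$ thus costs at most $C|P|2^{\gamma l}\omega'_j$.

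To finish, use superadditivity together with
$$(\det M)^{1/4}\ge1+\tfrac14\Delta e'-C\zeta^2,\qquad L_P(e')=L_P(e),\qquad E\xi_P(e',e)=0,$$
and $2s^{-4}(e'-e+u)^2\le4s^{-4}u^2+C\zeta^2$. Then let the number of generations tend to infinity. ∎

**Proposition 2.** For $k_0\le j\le k$ we have $\omega'_j\ge c\eta^2$.

*Proof.* Put $r=2^j$. Let $e_0=0$ and $e_1(x)=\zeta r^2\varphi(x/r)$, where $\varphi\ge0$ is a fixed bump function inside $Q_0$ and $\zeta=\kappa\eta$. We shall choose a large integer $N$ and then a small $\kappa$. Suppose that $2^{\gamma N}\omega'_j\le\zeta^2$.

Put $\Lambda=2\cdot16^N$ and apply Lemma 5 on the $4^N$ subsquares of $Q_j$. For $i=0,1$ it provides a finite family of perturbations such that
$$Z_i=\max_u\Big\{\sigma\xi_{Q_j}(e_i+u,e_i)-\Lambda r^{-4}\int u^2\Big\}$$
has mean at least $r^2(b_j-C\zeta^2)$, with $C$ independent of $N$.

The definition of $b_j$ gives $B_{2r^{-4}}(e_i,Q_j)\le r^2(b_j+C\zeta^2)$. Hence the maximizer $u$ satisfies $E\int u^2\le C\zeta^2r^6/\Lambda$. Also $|u|\le Cr^2$, by convexity. Lemma 1 and (1.2) now give
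$$\operatorname{Var}Z_i\le C\sigma^2(\zeta r^4\Lambda^{-1/2}+kr^2)\le C\sigma^2\zeta r^4\Lambda^{-1/2}.$$

The variable $X=\sigma\xi_{Q_j}(e_1,0)$ has $EX_+\ge c\sigma\sqrt\zeta\,r^2$. Therefore
$$r^2(b_j+C\zeta^2)\ge E\max(Z_0,Z_1+X)\ge r^2\big(b_j-C\zeta^2+\sigma\sqrt\zeta\,(c-C\Lambda^{-1/4})\big).$$
For large $N$ this implies $\sqrt\kappa\le C\kappa^2$, which is false for small $\kappa$. ∎

Sum Proposition 2 over $L$ consecutive indices ending at $j$. This gives
$$cL\eta^2\le\sum_{i\ge1}i2^{-\gamma i}(b_j-b_{j-L-i})\qquad(k_0\le j-L\le j\le k).\tag{3.1}$$
Take $L=j-k_0$. We obtain an absolute constant $a_*>0$, fixed from now on, such that
$$b_j\ge a_*\qquad(k/20\le j\le k).\tag{3.2}$$

## §4. Comparing the Two Problems

We keep the central part of a solution of the free problem and extend it to a function with zero boundary values. Let $U_t$ be the disc of radius $t$ about 0.

**Lemma 6.** *Let $j\le k$, and let $Q\subset Q_j$ be a concentric square of side $r\asymp2^j$. Let $e$ be admissible on $Q$ with $\|\pi_Qe\|_Q\le C\eta r^2$. Suppose that $w=W+\eta^2$ is at most a small constant $w_0$.*

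*Then for each $t\in[r/16,r/8]$ there is an admissible $\tilde e$, of compact support in $Q$, with $\tilde e=e$ on $U_t$ and $\int\tilde e^2\le Cwr^6$. On average over $t$,*
$$B_{2\cdot16^{-j}}(\tilde e,Q_j\setminus U_t)\ge b_jL_{Q_j\setminus U_t}(\tilde e)-Cr^2(w+\omega'_j).$$

*Proof.* In the construction we measure lengths in units of $r$ and heights in units of $r^2$.

By Lemma 2 and (1.4), $\int_Qe^2\le Cw$. Average the midpoint inequality for the convex function $e+|x|^2/2$ over discs of radius $w^{1/6}$. This gives the first of the following bounds, and convexity then gives the second:
$$|e|\le Cw^{1/3},\qquad|\nabla e|\le Cw^{1/6}\qquad\text{on }U_{2/5}.\tag{4.1}$$

*Construction.* For $l\ge5$, let $e_l$ be the convolution of $e$ with a smooth radial probability density of radius $2^{-l}$. It is admissible on $U_{1/3}$. Put $e_4=0$. Choose $l_0,l_1$ with $2^{-l_0}\asymp w^{1/24}$ and $2^{-l_1}\asymp w^6$.

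Let $d=|x|-t$. Let $q$ be smooth and nondecreasing, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Put $\chi_l=1-q(2^ld)^{32}$ and
$$g=\sum_{l=5}^{l_0-1}\chi_l(e_l-e_{l-1})+\chi_{l_0}(e_{l_1}-e_{l_0-1}),\qquad v=\chi_5\,w\,(d_+^4-w^4/2).$$

We check that $g+v$ is admissible.

* For $d\le2^{-l_0}$, we have $g=e_{l_1}$ and $v$ is convex.
* For $d\ge2^{1-l_0}$, (4.1) gives $|D^2(g+v)|\le Cw^{1/8}$.
* In the remaining annulus, write $q=q(2^{l_0}d)$. Then (4.1) gives
$$I+D^2g\ge(\tfrac12q^{32}-Cq^{30}w^{1/8})I\ge-Cw^2I,$$
while $D^2v\ge cw^{9/8}I$.

On $U_t$ we have $g+v\le e-w^5/4$. For $w\le d\le2^{-l_0}$ we have $g+v\ge e+w^5/4$. Take a smooth convex function $\theta$ with $\theta(y)=|y|$ for $|y|\ge w^5/4$. Define
$$\tilde e=\tfrac12\big(e+g+v+\theta(e-g-v)\big)\quad\text{for }d\le2^{-l_0},\qquad\tilde e=g+v\quad\text{elsewhere}.$$
The first expression is a smoothed maximum, so $\tilde e$ is admissible. It equals $e$ on $U_t$ and $g+v$ for $d\ge w$. At each point $g$ is a convex combination of two of the $e_l$. Hence $\int\tilde e^2\le Cw$, by the Hardy–Littlewood maximal inequality.

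*Filling.* Tile $Q_j\setminus U_t$ by dyadic Whitney squares, whose sides are a small multiple of their distance to $U_t$. Keep those on which $d\ge2^{3-l_0}$. What remains is a layer on which $d\le C2^{-l_0}$. Tile this layer by dyadic squares of side comparable to $2^{-l_1}$, and discard those that meet $U_{t+w}$. We apply Lemma 5 to $\tilde e$ on every retained square.

By Lemma 2, within distance $2^{1-l}$ of a point $x\in U_{1/4}$,
$$|D^m(e_l-e_{l-1})|\le C2^{(m-2)l}z_l(x)\qquad(l\ge6,\ 0\le m\le3).$$
The same bound holds for $D^me_l$ when $m=2,3$. The derivatives of $e_5$ of order at most 3 are $O(\sqrt w)$.

So on a retained square containing $x$, either $\tilde e$ vanishes or the quantity $\zeta$ of Lemma 5 is at most $C(\sqrt w+\sum z_l(x))$. For a Whitney square, the sum runs over the boundedly many $l$ with $2^{-l}\asymp d$. In the layer it runs over $l\le l_1$.

For fixed $x$, the proportion of $t$ with $0\le d\le C2^{-l}$ is $O(2^{-l})$. By (1.4), the total loss in Lemma 5 is therefore, on average, at most
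$$C(w+\omega'_j)\Big(\sum_{l\ge0}2^{-l}2^{\gamma l}+2^{-l_0}l_1^22^{\gamma l_1}\Big)\le C(w+\omega'_j).$$
Here we used $6\gamma<1/24$.

The uncovered set lies in $U_{t+2w}\setminus U_t$. By the divergence theorem and the definition of $e_{l_1}$, the value of $L(\tilde e)$ on this ring is at most
$$Cw+\int_{U_{t+3w}\setminus U_t}(\Delta e+2).$$
The integrand is nonnegative and has bounded integral over $Q$. So the average over $t$ is $O(w)$. ∎

**Proposition 3.** If $k/20\le j\le k$ and $a_j\ge b_j$, then $a_j-b_j\le C(\omega_j(a_j)+\omega'_j)$.

*Proof.* Write $a=a_j$, $b=b_j$ and $\omega=\omega_j(a)$. By (2.4) and (3.2), Proposition 1 applies to the $\frac a4I$-cell $Q=\frac12\sqrt a\,Q_j$, whose side we call $r$.

By (1.3) there is a random admissible $e$, taking finitely many values, such that $\|\pi_Qe\|_Q\le C\eta r^2$ and
$$E[\sigma\xi_Q(e,0)-aL_Q(e)]\ge-\eta^2r^2.$$
Proposition 1(a) gives $EW\le C\omega$.

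Put $Z_t=\sigma\xi_{U_t}(e,0)-aL_{U_t}(e)$. Part (b), applied to $U_t$, gives $E(Z_t)_+\le C\omega r^2$. Applied to $Q\setminus U_t$, it gives $EZ_t\ge-C\omega r^2$. Hence $E|Z_t|\le C\omega r^2$.

Let $e^\circ=e$ if $W+\eta^2\le w_0$, and $e^\circ=0$ otherwise. The second case has probability at most $C\omega$. Extend $e^\circ$ by Lemma 6. Keep $\xi$ over $U_t$, and replace it elsewhere by an independent copy. The resulting process has the law of $\xi$.

Given the original process, the conditional mean of the outer integral of $\tilde e$ against the copy is zero, and we may optimize over perturbations of $\tilde e$ outside $U_t$. Since $L_{Q_j}(\tilde e)=4^j$, the definition of $b$ yields, on average over $t$,
$$b4^j\ge b4^j+E[\sigma\xi_{U_t}(e^\circ,0)-bL_{U_t}(e^\circ)]-Cr^2(\omega+\omega'_j).$$
Because $L_{U_t}\ge|U_t|/2$, the expectation is at least $(a-b)|U_t|/2-C\omega r^2$. ∎

**Proposition 4.** For $k/10\le j\le k$ and $0\le L\le k/100$,
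$$\omega_j(b_j)\le C\eta^2,\qquad b_j-b_{j-L}\ge(cL-C)\eta^2.$$

*Proof.* Put $g_j=a_j-b_j$. We first prove that
$$g_j\le C\eta^2\qquad(k/15\le j\le k).\tag{4.2}$$

If this fails, there are $k\to\infty$ and $j_*\in[k/15,k]$ with $g_{j_*}/\eta^2\to\infty$. Let $j\in[k/20,j_*]$ maximize $g_je^{-\eta(j_*-j)}$, and write $g=g_j\ge g_{j_*}$. By (2.4), $j_*-j=O(\eta^{-1}\log k)=o(k)$. Since $\eta k_0\to0$, we have $g_{j-i}\le(1+o(1))g$ for $0\le i\le3k_0$.

Proposition 1(c) with $a=b_{j-i-1}$ gives $b_{j-i}-b_{j-i-1}\le Cg$ for $i\le k_0$. So along a subsequence all the limits
$$x_i=\lim\frac{a_{j-i}-b_j}g\in[-\infty,1],\qquad y_i=\lim\frac{b_j-b_{j-i}}g\in[0,Ci]$$
exist. They satisfy $x_0=1$ and $x_i+y_i\le1$, and $y_i$ is nondecreasing.

Apply Proposition 1(c) with $a=b_j+xg$, where $0<x<1$. In the limit,
$$x_i\le x+C\sum_{l\ge1}2^{-\gamma l}(x_{i+l}-x)_+.$$
Suppose that $x_i=1$. Subtract $x$, divide by $1-x$, and let $x\uparrow1$. By dominated convergence, $x_{i+l}=1$ for some $l\ge1$. Hence $x_i=1$ for infinitely many $i$, and so every $y_i$ is zero.

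Proposition 3 now gives
$$1\le C\sum_i2^{-\gamma i}\big((x_i-1)_++y_i\big)=0.$$
In this passage to the limit, the terms with $i>k_0$ are negligible by (2.4). The contradiction proves (4.2).

Since $b_j$ is nondecreasing, (4.2) gives $\omega_j(b_j)\le\omega_j(b_{j-1})\le C\eta^2$ for $j\ge k/14$. By Proposition 1(c), $b_j-b_{j-1}\le C\eta^2$ in this range. The right side of (3.1) is then at most $C(b_j-b_{j-L})+C\eta^2$, which proves the second assertion. ∎

## §5. The Rate of Convergence of the Estimator

Put $v_n=n^{-1/4}(\log n)^{-1/8}$. From now on, constants may depend on $\tau$ and on the law of $(X_1,Y_1)$.

**Theorem 1.** *Assume* (A) *and* (B), *in either of the two cases of §0. There are constants $0<c<C<\infty$ such that, for all large $n$,*
$$cv_n\le E\rho(\hat\Gamma_n,\Gamma)\le Cv_n,\qquad cv_n^2\le ER(\hat\Gamma_n)\le Cv_n^2.$$
*The same inequalities hold without the expectations, with probability tending to 1.*

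Let $\nu_n(A)=T_n(A)-T_n(\Gamma)+nR(A)$. This process is centred, and $\hat\Gamma_n$ maximizes $\nu_n-nR$. By (B) and convexity,
$$R(A)\ge c\rho(A,\Gamma)^2\ge c\,\delta(A,\Gamma)^6.\tag{5.1}$$
By (1.1) and the bounded differences inequality, $\sup|\nu_n|\le C\sqrt n\log n$ outside an event of probability $n^{-2}$. Hence
$$P(\hat\Gamma_n\notin\mathcal A)\le n^{-2},\qquad\text{where }\mathcal A=\{A\in\mathcal S:\delta(A,\Gamma)<n^{-1/13}\}.\tag{5.2}$$
Each member of $\mathcal A$ can be approximated from outside by smooth bodies containing the same sample points. Suprema over $\mathcal A$ may therefore be taken over a countable family of smooth bodies.

Take $k=\lceil\log_2n\rceil$. Let $j$ be the largest integer with $16^{-j}\ge C_2\sigma n^{-1/2}$, so that $j\sim k/8$. Here $C_2$, and $C_3$ below, are large constants. Define
$$\Phi=\sup_{A\in\mathcal A}\sigma\{\nu_n(A)-nR(A)\},\qquad\Psi_l=\sup_{A\in\mathcal A}\{\sigma\nu_n(A)-C_3\eta4^{-l}n\rho(A,\Gamma)\}.$$
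We call a quantity *negligible* if its $L^1$-norm is $O(n^{1/2-c})$ for some $c>0$.

**Lemma 7.** *There are numbers $\Sigma_n\asymp\sqrt n$ with the following property. For each fixed $L\ge0$, with $l=j-L$,*
$$\Phi\ge b_j\Sigma_n,\qquad\Psi_l\le(b_l+C\eta^2)\Sigma_n$$
*up to negligible terms. The constant $C$ does not depend on $L$.*

*Proof.* *Poissonization.* All sets $A\triangle\Gamma$ with $A\in\mathcal A$ lie in a fixed shell of volume $O(n^{-1/13})$. Replacing the sample size by a Poisson variable of mean $n$ changes $O(n^{1/2-1/13})$ points of this shell in expectation. The effect is negligible. For the Poisson sample, Lemma 1 bounds the variances of $\Phi$ and $\Psi_l$ by $Cn^{12/13}$. It remains to bound their means.

*Charts.* Place the origin inside $\Gamma$, and divide space into the six cones over the faces of a cube. In the cone $|z_1|,|z_2|\le z_3$, use the coordinates $x=(z_1,z_2)/z_3$ and $y=1/z_3$. Treat the other cones likewise.

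A body $A\in\mathcal A$ becomes $\{y\ge\psi_A(x)\}$, where $\psi_A(x)$ is the gauge of $A$ at $(x,1)$, a convex function of $x$. By (A), $D^2\psi_\Gamma$ is positive definite and $\alpha$-Hölder. The function $e=\psi_A-\psi_\Gamma$ satisfies $|e|\le Cn^{-1/13}$, and so $|\nabla e|\le Cn^{-1/26}$ by convexity. Summing over the charts, we have
$$\rho(A,\Gamma)\asymp\sum\int|e|,\qquad R(A)\asymp\sum\int e^2.$$

*Patches.* Divide the charts into squares $\Pi$ of side $\varepsilon\asymp n^{-1/60}$. On $\Pi$ we have $M_-\le D^2\psi_\Gamma\le M_+$, where $M_\pm=(1\pm C\varepsilon^\alpha)M_\Pi$ and $M_\Pi$ is constant.

The part of the shell over $\Pi$ lies in a parallelepiped of volume $C\varepsilon^4$. In this part of the shell the intensity is $n\kappa_\Pi(1+O(\varepsilon^\alpha))$, with a constant $\kappa_\Pi\asymp1$. In the classification case each label has half this intensity, to the same accuracy.

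By adding and deleting points we make these intensities constant. By (1.2), this changes the centred process by $O(\sqrt{n\varepsilon^\alpha}\log n)$ in expected supremum norm, after summing over all patches. This is negligible.

Put $t=(n\kappa_\Pi)^{1/2}(\det M_\pm)^{-1/4}$ and
$$x'=(tM_\pm)^{1/2}x,\qquad y'=t(y-\psi_\Gamma(x)),\qquad e'(x')=te(x).$$
In these coordinates the process is a restriction of $\xi$. The patch becomes a parallelogram $\Pi'$ with sides of order $\varepsilon n^{1/4}$. For either sign, the total area of these parallelograms equals, up to a negligible term,
$$\Sigma_n=\sum_\Pi|\Pi|(n\kappa_\Pi)^{1/2}(\det M_\Pi)^{1/4}.$$
Moreover,
$$n\rho(A,\Gamma)\asymp\sum\int_{\Pi'}|e'|,\qquad nR(A)\asymp n^{-1/2}\sum\int_{\Pi'}e'^2.\tag{5.3}$$
Squares of side $2^j$ or $2^l$ tile $\Pi'$, except for four strips along its sides of relative width $n^{-1/8+o(1)}/\varepsilon$.

*Lower bound.* Use $M_-$ and squares of side $2^j$. Choose an admissible function of compact support in each square. Since convexity is a local property, these functions together define a convex body. They are $O(4^j)$, so the body belongs to $\mathcal A$.

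For large $C_2$, (5.3) gives $\sigma nR(A)\le16^{-j}\sum\int e'^2$. Optimizing separately in each square gives $E\Phi\ge b_j\Sigma_n$, up to a negligible term.

*Upper bound.* Use $M_+$ and squares $Q$ of side $2^l$. Then $e'$ is admissible for every smooth $A\in\mathcal A$. By Propositions 1(a) and 4,
$$E\sup_{e'}\Big\{\sigma\xi_Q(e',0)-b_lL_Q(e')-C\eta4^{-l}\int_Q|e'|\Big\}\le C\eta^24^l.$$
The integrand of $L$ is positive. The divergence theorem and the bound on $\nabla e$ therefore give
$$\sum_{Q\subset\Pi'}L_Q(e')\le L_{\Pi'}(e')\le|\Pi'|(1+Cn^{-1/26}/\varepsilon).$$
By (1.2), the strips together contribute at most $n^{1/2+o(1)}(n^{-1/8}/\varepsilon)^{1/2}$, which is negligible. Sum over the squares and use (5.3), with $C_3$ large. ∎

*Proof of Theorem 1.* Write $\rho=\rho(\hat\Gamma_n,\Gamma)$ and $R=R(\hat\Gamma_n)$. If $\hat\Gamma_n\in\mathcal A$, then $\hat\Gamma_n$ attains $\Phi$ and is a competitor in $\Psi_l$. Therefore
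$$\sigma nR+\Phi-\Psi_l\le C_3\eta4^{-l}n\rho.$$
Our choices of $\eta$, $\sigma$ and $j$ give
$$\sigma nv_n^2\asymp\eta^2\Sigma_n\asymp\eta4^{-j}nv_n.$$
Divide by $\eta^2\Sigma_n$, and use Lemma 7 and (5.2). For each fixed $L$ we obtain
$$c\,\frac R{v_n^2}+\frac{b_j-b_{j-L}}{\eta^2}\le C+C4^L\frac\rho{v_n}+\epsilon_{n,L},\tag{5.4}$$
where $\epsilon_{n,L}\ge0$ and $E\epsilon_{n,L}\to0$.

First take $L=0$. Since $\rho\le C\sqrt R$ by (5.1), we get $R\le Cv_n^2(1+\epsilon_{n,0})$. This proves all the upper bounds.

Next use Proposition 4 to fix $L$ so large that the second term on the left of (5.4) exceeds $C+1$. Then $\rho\ge cv_n(1-\epsilon_{n,L})$. Together with (5.1), this proves all the lower bounds. ∎
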